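# ON THE DISTANCE BETWEEN THE SYMMETRIC PRIMAL-DUAL METRIC AND THE HESSIANS OF CONVEX BARRIERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Tunçel and Todd sought a primal-dual barrier whose Hessian induces the symmetric scalings of interior-point algorithms for linear programming, and noted that none does so exactly. We determine how close a convex barrier can come. Call the condition number of the Hessian relative to the symmetric primal-dual metric the *distortion*. On their neighborhood $\mathcal N_E(\beta)$ of the central path, the barrier $-\sum_j\sqrt{x_js_j}$ has distortion at most $\exp(\beta)$ for every linear program. Our main result is that this exponent is optimal. For every large $\beta$ there is a linear program on which each $C^2$ function, however it depends on the data, has distortion at least $\exp(\beta-O(\beta/\ln\beta))$ somewhere in the neighborhood. Consequently, for infinitely many $n$, distortion $n^{1/4-o(1)}$ is unavoidable on some problem with $n$ variables. Both bounds in $\beta$ carry over to semidefinite programming, and the upper bound extends to cones with barriers of negative curvature. Finally, we show that the weighted centers of a linear program satisfy a linear partial differential equation that does not involve the data.

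**Keywords:** linear programming, interior-point algorithms, primal-dual scaling, barrier function, entropy, martingale.

**AMS Classification:** 90C05, 90C51, 90C22

## 1 Introduction

A primal interior-point algorithm measures its steps with the Hessian of a convex barrier. Primal-dual algorithms instead use the scalings $SX^{-1}$ and $XS^{-1}$, and it is natural to look for a barrier behind these too. This was the problem that motivated Tunçel and Todd [15]. It has no exact solution: a function with a block-diagonal Hessian is locally the sum of a function of $x$ and a function of $s$, whereas each scaling involves both. As a substitute they proposed the primal-dual entropy

$$B(x,s):=\sum_{j=1}^n x_js_j\ln(x_js_j),$$

whose two diagonal Hessian blocks are exactly right. Its off-diagonal block, however, can destroy convexity inside the neighborhood used by their algorithm.

Later work took two directions. The search directions and reparametrizations of [15] were developed further; see, for instance, Darvay [3] and Karimi, Luo and Tunçel [8]. Primal-dual scalings were also extended to other cones by Nesterov and Todd [11], Tunçel [14], Myklebust and Tunçel [10], and Dahl, Tunçel and Vandenberghe [2]. These papers construct a scaling from a given barrier. We are not aware of earlier quantitative work on the reverse problem, that of finding a barrier for the given scaling.

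Exactness is more than one would need. A Hessian within a modest factor of the primal-dual metric would already let us regard long-step primal-dual directions as approximate Newton directions of a convex function. There is also much freedom: the function may depend on the data, need not be separable or efficiently computable, and has to match the metric only up to a scalar that varies from point to point.

We show that this freedom is of almost no use in the worst case. If the products $x_js_j$ may differ by a factor $\exp(2\beta)$, then the best worst-case distortion is $\exp(\beta-o(\beta))$ as $\beta\to\infty$. It is achieved, to this accuracy, by the square-root barrier $-\sum_j\sqrt{x_js_j}$. The results concern the geometry of the algorithms, and we claim no new iteration bound.

The lower bound borrows from several sources. Testing convex functions against martingales is standard in Banach space theory (Pisier [13]). Communication protocols give nonnegative matrix factorizations (Faenza, Fiorini, Grappe and Tiwary [4]), and hashing locates the first difference of two strings cheaply (Feige, Raghavan, Peleg and Upfal [5], Nisan [12]). We design a factorization of this kind and read it as a primal-dual pair. To control the pointwise scalar we prove a Harnack inequality, in the spirit of work on convex potentials of quasiconformal maps (Kovalev and Maldonado [9]).

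Section 2 sets up the problem and gives the upper bound, and Section 3 proves the main theorem. Section 4 presents an exact identity for weighted centers and treats other cones.

## 2 The Metric, Its Barriers and Related Entities

We consider the pair

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has full row rank. The set $\mathcal F_0$ of strictly feasible pairs $z=(x,s)$ is assumed nonempty. We write $\mu:=x^Ts/n$, $e$ for a vector of ones, $\mathbf e$ for the base of the natural logarithm, and $X,S$ for the diagonal matrices of $x,s$. The feasible directions form the subspace

$$\mathcal T:=\{d=(dx,ds):\ A\,dx=0,\ ds\in\operatorname{range}(A^T)\},$$

on which $dx^Tds=0$. The *symmetric primal-dual metric* is

$$g_z(d):=\sum_{j=1}^n\Big(\frac{s_j}{x_j}\,dx_j^2+\frac{x_j}{s_j}\,ds_j^2\Big).\tag{1}$$

For $\beta\ge\frac12$, the neighborhood of [15] is

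$$\mathcal N_E(\beta):=\Big\{z\in\mathcal F_0:\ \tfrac12-\beta\le\ln\frac{x_js_j}{\mu}\le\tfrac12+\beta\ \text{ for all } j\Big\}.$$

A function is called $C^2$ on a subset of $\mathcal F_0$ if it is $C^2$ on a relatively open set containing that subset. For such a function $\Phi$, let $\lambda(z)$ and $\bar\lambda(z)$ be the minimum and maximum of $\Phi''(z)[d,d]/g_z(d)$ over nonzero $d\in\mathcal T$. The *distortion* of $\Phi$ at $z$ is

$$\kappa(\Phi;z):=\bar\lambda(z)/\lambda(z)\quad\text{if }\lambda(z)>0,\qquad \kappa(\Phi;z):=\infty\quad\text{otherwise.}\tag{2}$$

Distortion one means that the Hessian induces both scalings up to a common scalar. If the distortion is $\kappa<\infty$, then the steepest-descent directions of some linear function in the two metrics make a $g_z$-angle with cosine $2\sqrt\kappa/(1+\kappa)$. To see this, take the gradient $(1,\sqrt\kappa)$ in the plane of the two extreme eigenvectors. Large distortion therefore means that some pairs of corresponding directions are nearly orthogonal.

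Let us first examine the entropy. Since $dx^Tds=0$,

$$B''(z)[d,d]=g_z(d)+2\sum_j\Big(\ln\frac{x_js_j}{\mu}-\frac12\Big)dx_j\,ds_j .$$

On $\mathcal N_E(\beta)$ this lies between $(1-\beta)g_z(d)$ and $(1+\beta)g_z(d)$, so $B$ has bounded distortion when $\beta<1$.

For $\beta>1$ it can fail to be convex. Take a point at which the first two logarithms $\ln(x_js_j/\mu)$ equal $\frac12+\beta$ and $\frac12-\beta$. With $D:=X^{1/2}S^{-1/2}$, choose $A$ so that $dx=D(1,1,0,\dots,0)^T$ and $ds=D^{-1}(-1,1,0,\dots,0)^T$ form a feasible direction. Then $B''(z)[d,d]=4-4\beta<0$. This covers the value $\beta=\frac32$ used in [15].

Now consider

$$\Psi(x,s):=-\sum_{j=1}^n\sqrt{x_js_j}.\tag{3}$$

Like $B$, this function is finite on the boundary and repels through its gradient.

**Lemma 2.1** *Let $z\in\mathcal F_0$ and $v_j:=\sqrt{x_js_j}$. Then $\kappa(\Psi;z)\le\max_jv_j/\min_jv_j$.*

**Proof.** Put $\delta_j:=dx_j/x_j-ds_j/s_j$. Differentiation gives $\Psi''(z)[d,d]=\frac14\sum_jv_j\delta_j^2$, and $dx^Tds=0$ gives $g_z(d)=\sum_jv_j^2\delta_j^2$. Compare the two sums term by term. □

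## 3 Optimality Results

The idea of the lower bound is as follows. We index primal and dual solutions by strings $\omega$ of $T$ bits, and reveal a random $\omega$ one bit at a time. The expected increase of a function can be computed from its Hessian in two ways: along the resulting $T$ steps, or along a single straight segment. In the metric $g$, the first route will be about $T$ times as costly as the second, although the products $x_js_j$ vary only by a factor of about $T^2$.

Fix a power of two $k\ge2$ and an integer $\ell\ge1$, and set

$$T:=k^\ell,\qquad R:=2^k(2k)^\ell,\qquad M:=4^k(24k^3)^\ell,\qquad \Gamma:=\frac{(k/144)^\ell}{256\,(1+\ln 2R)}.\tag{4}$$

Also let $q_i:=\min\{k,2^{i-1}\}$. We begin with strings of $k$ bits.

**Lemma 3.1** *There are a finite set $\Pi$, partitioned into $\Pi_0,\Pi_1,\dots,\Pi_k$, positive integer multiples $\alpha_\pi$ of $1/(6k)$, and functions $\xi_\pi,\eta_\pi:\{0,1\}^k\to\{0,1\}$, $\pi\in\Pi$, with the following properties.*

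*(a) $\sum_{\pi\in\Pi}\alpha_\pi\xi_\pi(a)\eta_\pi(a')=1$ for all $a,a'$.*

*(b) Under the uniform distribution, $\xi_\pi$ and $\eta_\pi$ have the same mean $\bar\xi_\pi$. It equals $2^{-k}$ on $\Pi_0$, and $1/(2q_i)$ on $\Pi_i$ for $i\ge1$.*

*(c) If $a$ and $a'$ first differ in position $i$, then $\sum_{\pi\in\Pi_i}\alpha_\pi\xi_\pi(a)\eta_\pi(a')=\frac16$.*

*(d) If $\pi\in\Pi_i$ with $i\ge1$, then $\xi_\pi$ vanishes on one of the half-cubes $\{a_i=0\}$, $\{a_i=1\}$.*

**Proof.** For $r,i\in\{1,\dots,k\}$, choose maps $\chi_{ri}:\{0,1\}^{i-1}\to\{1,\dots,q_i\}$ independently and uniformly among those whose fibers all have the same size. Two distinct strings have the same image with probability at most $1/k$. Write $a_{<i}$ for the first $i-1$ bits of $a$, and define

$$Y(a,a'):=\#\{(r,i):\ \chi_{ri}(a_{<i})=\chi_{ri}(a'_{<i}),\ a_i\ne a_i'\}.$$

Clearly $Y(a,a)=0$. If $a\ne a'$, the position of the first difference contributes exactly $k$, and earlier positions contribute nothing. Later positions contribute at most $k^2$ independent indicators, each of mean at most $1/k$. So $\mathrm E\exp(Y-k)\le\exp((\mathbf e-1)k)$, and

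$$\Pr[Y(a,a')\ge5k]\le\exp((\mathbf e-5)k)<4^{-k}.$$

There are $4^k$ pairs, so we can fix the maps in such a way that $Y\le5k$ everywhere.

For $i\ge1$, let $\Pi_i$ have one element for each triple $(r,p,\epsilon)$ with $1\le r\le k$, $1\le p\le q_i$ and $\epsilon\in\{0,1\}$. For this element put $\alpha_\pi:=1/(6k)$ and

$$\xi_\pi(a):=\mathbf 1[\chi_{ri}(a_{<i})=p,\ a_i=\epsilon],\qquad \eta_\pi(a'):=\mathbf 1[\chi_{ri}(a'_{<i})=p,\ a'_i=1-\epsilon].$$

Together these elements contribute $Y(a,a')/(6k)$ to the sum in (a).

Let $\Pi_0$ have one element for each pair of strings $(\hat a,\hat a')$, with

$$\alpha_\pi:=1-\frac{Y(\hat a,\hat a')}{6k},\qquad \xi_\pi(a):=\mathbf 1[a=\hat a],\qquad\eta_\pi(a'):=\mathbf 1[a'=\hat a'].$$

This gives (a), and (b) and (d) are immediate. In (c), each $r$ contributes exactly one nonzero term. □

We now apply this construction recursively. The elements of $\Pi_0$ have very small means. They will end the recursion, so we pay for them only once.

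**Lemma 3.2** *There are vectors $x(\omega),s(\omega)\in[0,R]^M$, $\omega\in\{0,1\}^T$, and index sets $J_1,\dots,J_T$ with the following properties.*

*(a) $x(\omega)^Ts(\omega')=e^Tx(\omega)=e^Ts(\omega')=M$ for all $\omega,\omega'$.*

*(b) If $j\in J_t$, then $x_j(\cdot)$ vanishes on one of the half-cubes $\{\omega_t=0\}$, $\{\omega_t=1\}$.*

*(c) Let $\omega,\omega'$ share their first $t-1$ bits, these being uniform, and have independent uniform bits afterwards. Then*

$$\mathrm E\sum_{j\in J_t}x_j(\omega)s_j(\omega')\ge12^{-\ell}M.$$

**Proof.** A *word* is a sequence $W=(\pi_1,\dots,\pi_r)$ of elements of $\Pi$, with $1\le r\le\ell$, such that $\pi_1,\dots,\pi_{r-1}\notin\Pi_0$ and either $\pi_r\in\Pi_0$ or $r=\ell$.

A word determines nested intervals. Let $I_0:=\{1,\dots,T\}$. Split $I_{h-1}$ into $k$ consecutive intervals of equal length, and let $I_h$ be the $i$th of them if $\pi_h\in\Pi_i$ with $i\ge1$. Let $a^h(\omega)\in\{0,1\}^k$ list the parities of $\omega$ on the $k$ parts of $I_{h-1}$. Define

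$$\rho_W:=\prod_{h=1}^r\alpha_{\pi_h}\bar\xi_{\pi_h}^2,\qquad x_W(\omega):=\prod_{h=1}^r\frac{\xi_{\pi_h}(a^h(\omega))}{\bar\xi_{\pi_h}},\qquad s_W(\omega):=\prod_{h=1}^r\frac{\eta_{\pi_h}(a^h(\omega))}{\bar\xi_{\pi_h}}.$$

A word has at most one letter in $\Pi_0$, so $x_W$ and $s_W$ take values in $[0,R]$. Since $q_i$ divides $k$, the number $M\rho_W$ is a positive integer.

The words are the leaves of a tree. The product $\rho_Wx_W(\omega)s_W(\omega')$ has one factor $\alpha_\pi\xi_\pi\eta_\pi$ for each edge on the path to $W$. By Lemma 3.1(a), the factors on the edges leaving any internal node add up to one. Hence

$$\sum_W\rho_Wx_W(\omega)s_W(\omega')=1.$$

Averaging Lemma 3.1(a) over $a$, over $a'$, or over both shows in the same way that this identity remains true when $x_W$, $s_W$, or both are replaced by $1$. In particular $\sum_W\rho_W=1$. We obtain $x(\omega)$ and $s(\omega)$ by repeating the coordinate $W$ exactly $M\rho_W$ times. This proves (a).

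Let $J_t$ consist of the copies of those words of length $\ell$ that have no letter in $\Pi_0$ and have $I_\ell=\{t\}$. These words form a product $\Pi_{i_1}\times\dots\times\Pi_{i_\ell}$, and they all have the same intervals. Component $i_\ell$ of $a^\ell(\omega)$ is $\omega_t$, so (b) follows from Lemma 3.1(d).

For (c), consider the event that $\omega$ and $\omega'$ have different parities on each of $I_1,\dots,I_\ell$. It occurs when they differ at $t$ and have equal parities on each of the $\ell-1$ disjoint sets $I_h\setminus I_{h+1}$, $1\le h<\ell$. These $\ell$ conditions are independent, and each has probability at least $\frac12$. So the event has probability at least $2^{-\ell}$.

On this event $a^h(\omega)$ and $a^h(\omega')$ first differ in position $i_h$, because the earlier parts of $I_{h-1}$ lie entirely before $t$. The sum over $J_t$ factors over $h$, and by Lemma 3.1(c) it equals $6^{-\ell}M$. The sum is always nonnegative, so (c) follows. □

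Let $L:=\operatorname{span}\{x(\omega)-e:\ \omega\in\{0,1\}^T\}$. By Lemma 3.2(a), $s(\omega)-e\in L^\perp$ for every $\omega$. Consider a linear program whose primal and dual affine spaces are $e+L$ and $e+L^\perp$. The compact convex set

$$\mathcal Z:=\operatorname{conv}\{\tfrac12(e+x(\omega))\}\times\operatorname{conv}\{\tfrac12(e+s(\omega))\}$$

consists of strictly feasible pairs for it. Every $(x,s)\in\mathcal Z$ satisfies

$$x^Ts=M,\qquad\tfrac12\le x_j\le R,\qquad \tfrac12\le s_j\le R.\tag{5}$$

We need an estimate along segments. Let $z',z''\in\mathcal Z$, $d:=z''-z'$, and $z:=z'+\tau d$ with $0<\tau<1$. Then

$$g_z(d)\le4M\min\Big\{2R,\ \frac1{\min\{\tau,1-\tau\}}\Big\}.\tag{6}$$

Indeed, $|dx_j|\le\max\{x_j',x_j''\}$, so $|dx_j|/x_j$ is at most the minimum on the right. Also $\sum_js_j|dx_j|\le s^T(x'+x'')=2M$. The dual terms are bounded in the same way.

**Lemma 3.3** *There are finite nonzero measures $\nu_1,\nu_2$ on $\mathcal Z$ with $\nu_1(\mathcal Z)\ge\Gamma\,\nu_2(\mathcal Z)$ that have the following property. Let $\phi$ be $C^2$ and $\lambda$ continuous on $\mathcal Z$. Suppose that*

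$$\lambda(z)\,g_z(d)\le\phi''(z)[d,d]\le K\lambda(z)\,g_z(d)$$

*for all $z\in\mathcal Z$ and $d\in\mathcal Z-\mathcal Z$. Then $\int\lambda\,d\nu_1\le K\int\lambda\,d\nu_2$.*

**Proof.** Let $\omega$ be uniform. Write $x^t$ and $s^t$ for the conditional expectations of $x(\omega)$ and $s(\omega)$ given $\omega_1,\dots,\omega_t$. Then $z^t:=\frac12(e+x^t,\,e+s^t)$ is a martingale in $\mathcal Z$. Put $d^t:=z^t-z^{t-1}$ and $\hat d:=z^T-z^0$.

We expand $\mathrm E\phi(z^T)-\phi(z^0)$ by Taylor's formula, once step by step and once in a single step. The first-order terms have mean zero, so

$$\sum_{t=1}^T\mathrm E\int_0^1(1-\tau)\,\phi''(z^{t-1}+\tau d^t)[d^t,d^t]\,d\tau=\mathrm E\int_0^1(1-\tau)\,\phi''(z^0+\tau\hat d)[\hat d,\hat d]\,d\tau.\tag{7}$$

Define $\int f\,d\nu_1$ and $\int f\,d\nu_2$ by replacing $\phi''(z)[d,d]$ with $f(z)g_z(d)$ on the left and right sides of (7), respectively. The asserted inequality between integrals follows at once. It remains to compare the masses.

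By (6),

$$\nu_2(\mathcal Z)\le4M\int_0^1\min\{2R,1/\tau\}\,d\tau=4M(1+\ln2R).\tag{8}$$

For $\nu_1$, fix $t$ and $\tau$, and write $z^{t-1}+\tau d^t=(x,s)$ and $d^t=(dx,ds)$. Let $j\in J_t$. By Lemma 3.2(b), one of the two equally likely values of $x_j^t$ is zero, and hence the other is $2x_j^{t-1}$. Thus $|dx_j|=\frac12x_j^{t-1}$. Moreover $s_j\ge\frac12(1-\tau)s_j^{t-1}$. The Cauchy-Schwarz inequality and (5) give

$$g_{(x,s)}(d^t)\ge\frac1M\Big(\sum_{j\in J_t}s_j|dx_j|\Big)^2\ge\frac{(1-\tau)^2}{16M}\Big(\sum_{j\in J_t}x_j^{t-1}s_j^{t-1}\Big)^2.$$

The expectation of the last sum is the quantity bounded in Lemma 3.2(c). Using Jensen's inequality and $\int_0^1(1-\tau)^3d\tau=\frac14$, we obtain

$$\nu_1(\mathcal Z)\ge\frac{TM}{64}\,144^{-\ell}.\tag{9}$$

In particular the martingale is not constant, so $\nu_2\ne0$. Now compare (8) and (9). □

If $\lambda$ were constant, Lemma 3.3 would give $K\ge\Gamma$. But definition (2) allows $\lambda$ to be much larger on the support of $\nu_2$ than on that of $\nu_1$. We exclude this in two steps. Taking several copies of the problem forces any such $\lambda$ to vary exponentially in the number of copies. Adding two auxiliary directions prevents it from doing so.

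Let $N:=\lceil15+\ln R\rceil$. Choose $\sigma\ge1$ and a positive integer $G$ with

$$\gamma:=2\sigma G\ge NMR^2.\tag{10}$$

Our linear program has $n:=NM+4G$ variables, arranged in $N$ blocks of size $M$ and four groups of size $G$. The null space of $A$ is

$$\underbrace{L\oplus\dots\oplus L}_{N}\ \oplus\ \operatorname{span}\{(e,-e,0,0),\ (0,0,e,-e)\}.$$

We take $c:=e$ and $b:=A\hat x$, where $\hat x$ equals $1$ on the blocks and $\sigma$ on the groups.

Let $\Omega:=\{\theta\in\mathbb R^2:\|\theta\|_2\le\frac12\}$. For $\zeta\in\mathcal Z^N$ and $\theta\in\Omega$, let $z(\zeta,\theta)$ agree with $\zeta$ on the blocks, and on the four groups let it have

$$x=\sigma\big((1+\theta_1)e,\ (1-\theta_1)e,\ (1+\theta_2)e,\ (1-\theta_2)e\big),\qquad s=e.$$

This map is affine, and its image $\mathcal C$ is a compact subset of $\mathcal F_0$.

**Lemma 3.4** *If $\Phi$ is $C^2$ on $\mathcal C$, then $\kappa(\Phi;z)\ge\Gamma/\mathbf e$ for some $z\in\mathcal C$.*

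**Proof.** We may assume that the distortion is finite throughout $\mathcal C$. It is then continuous; let $K$ be its maximum. Since $\Gamma\le R$, we may also assume $K\le R$. Write $\phi(\zeta,\theta):=\Phi(z(\zeta,\theta))$. With $\lambda$ as in (2), put

$$\Lambda(\zeta):=\int_\Omega\lambda(z(\zeta,\theta))\,d\theta.$$

Fix $\theta$. Apply Lemma 3.3 to one block at a time, holding the other blocks fixed and then integrating over them. This gives $\int\lambda\,d\nu_1^{\otimes N}\le K^N\int\lambda\,d\nu_2^{\otimes N}$. After integrating over $\theta$, we find

$$\Gamma^N\min\Lambda\le K^N\max\Lambda.\tag{11}$$

Next we bound $\max\Lambda/\min\Lambda$. On a direction $d\theta$ the metric equals $\gamma\sum_{i=1}^2d\theta_i^2/(1-\theta_i^2)$. So on Euclidean unit vectors of the $\theta$-plane it lies between $\gamma$ and $\frac43\gamma$.

Let $\mathbf n$ and $\mathbf t$ be the unit outer normal and the unit tangent of $\partial\Omega$, and let $\oint$ denote integration over this circle with respect to arc length. Using the divergence theorem, define

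$$\Theta(\zeta):=\int_\Omega\Delta_\theta\phi\,d\theta=\oint\phi'[\mathbf n].$$

The first expression shows that

$$2\gamma\Lambda\le\Theta\le\tfrac83\gamma K\Lambda.\tag{12}$$

The second derivative of $\phi$ with respect to the angle on $\partial\Omega$ is $\frac14\phi''[\mathbf t,\mathbf t]-\frac12\phi'[\mathbf n]$, and it integrates to zero. Therefore

$$\gamma\oint\lambda\le\oint\phi''[\mathbf t,\mathbf t]=2\Theta.\tag{13}$$

The second expression for $\Theta$ shows that $\Theta$ is $C^1$. Let $d$ be a direction in the $\zeta$ variables, and note that its squared length $g_\zeta(d)$ does not depend on $\theta$. Apply the Cauchy-Schwarz inequality to the positive definite form $\phi''$, and then use (13):

$$|\Theta'(\zeta)[d]|=\Big|\oint\phi''[d,\mathbf n]\Big|\le K\sqrt{\tfrac43\gamma\,g_\zeta(d)}\,\oint\lambda\le\frac{4K}{\sqrt{3\gamma}}\sqrt{g_\zeta(d)}\ \Theta(\zeta).$$

By (6), every segment in $\mathcal Z^N$ has $g$-length at most

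$$\int_0^1\sqrt{\frac{4NM}{\min\{\tau,1-\tau\}}}\,d\tau=4\sqrt{2NM}.$$

So, by (10) and $K\le R$, the function $\ln\Theta$ varies by at most $16\sqrt{2/3}<14$ on $\mathcal Z^N$. From (12),

$$\max\Lambda/\min\Lambda\le\tfrac43K\mathbf e^{14}\le\mathbf e^{15}R\le\mathbf e^N.$$

Substituting this in (11) gives $K\ge\Gamma/\mathbf e$. □

**Theorem 3.1** *(a) For every linear program with $\mathcal F_0\neq\emptyset$ and every $\beta\ge\frac12$, the barrier (3) satisfies $\kappa(\Psi;z)\le\exp(\beta)$ for all $z\in\mathcal N_E(\beta)$.*

*(b) There is an absolute constant $C$ such that, for every sufficiently large $\beta$, some linear program with $\mathcal F_0\ne\emptyset$ and $|\ln n-4\beta|\le C\beta/\ln\beta$ has the following property. For every function $\Phi$ that is $C^2$ on $\mathcal N_E(\beta)$, there is a point $z\in\mathcal N_E(\beta)$ with*

$$\kappa(\Phi;z)\ge\exp\Big(\beta-\frac{C\beta}{\ln\beta}\Big).$$

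**Proof.** On $\mathcal N_E(\beta)$ the products $x_js_j$ differ by a factor of at most $\exp(2\beta)$, so (a) follows from Lemma 2.1.

For (b), let $k$ be the largest power of two not exceeding $\sqrt\beta$, and let $\ell$ be the largest integer for which $\ln4R\le\beta$. Since $\ln R=k\ln2+\ell\ln2k$, we have $\ell=O(\beta/\ln\beta)$ and $\ell\ln k=\beta+O(\beta/\ln\beta)$. By (4), each of

$$\ln R,\qquad\ln\Gamma,\qquad\tfrac13\ln M\tag{14}$$

equals $\beta+O(\beta/\ln\beta)$. Also $N=O(\beta)$.

Take $\sigma:=R/2$ and $G:=NMR$. Then (10) holds, and $n=NM(1+4R)$ has the stated size. On $\mathcal C$,

$$\mu=\frac{NM+4G\sigma}{NM+4G}\in\Big[\frac R4,\frac R2\Big].$$

The products $x_js_j$ lie in $[\frac14,R^2]$ on the blocks, by (5), and in $[\frac R4,\frac{3R}4]$ on the groups. Hence $1/(2R)\le x_js_j/\mu\le4R$ for all $j$. As $\ln4R\le\beta$ and $\ln 2>\frac12$, we get $\mathcal C\subset\mathcal N_E(\beta)$. Lemma 3.4 and (14) complete the proof. □

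The construction also gives bounds in terms of $n$ alone. The last of them shows that asking only for a Hessian that dominates the metric is costly too.

**Corollary 3.1** *Each of the following holds for some sequence of linear programs with $n\to\infty$.*

*(a) Every $C^2$ function on $\mathcal F_0$ has distortion at least $n^{1/4-o(1)}$ at some point.*

*(b) Every $C^2$ function on the wide neighborhood $\{z\in\mathcal F_0: x_js_j\ge\mu/4\text{ for all }j\}$ has distortion at least $n^{1/5-o(1)}$ at some point of it. (On this neighborhood, $\Psi$ has distortion at most $2\sqrt n$ for every linear program.)*

*(c) Every $C^2$ function on $\mathcal F_0$ whose Hessian dominates $g$ varies by at least $n^{4/3-o(1)}$ on the set $\{\mu=1\}$. (On this set, $0\le B\le n\ln n$.)*

**Proof.** Part (a) follows from Theorem 3.1(b).

For (b), keep $k$ and $\ell$ as above, but take $\sigma:=1$ and $G:=NMR^2$. Then $\mu=1$ and $x_js_j\ge\frac14$ on $\mathcal C$, and $\ln n=(5+o(1))\beta$. Now apply Lemma 3.4. The upper bound follows from Lemma 2.1 and $x_js_j\le n\mu$.

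For (c), use a single block, so that $n=M$ and $\mu=1$ on $\mathcal Z$. The left side of (7) equals $\mathrm E\Phi(z^T)-\Phi(z^0)$ and is at least $\nu_1(\mathcal Z)$. Apply (9) and (14). □

## 4 An Exact Identity, and Extensions to Other Cones

The martingale of Section 3 moves the primal and dual solutions in a strongly correlated way. If we average over all directions instead, the primal-dual metric obeys an exact identity, which we have not found in the literature.

We parametrize $\mathcal F_0$ by the complementarity products. It is well known that $z\mapsto u:=Xs$ is a smooth bijection from $\mathcal F_0$ onto the positive orthant, with a smooth inverse (see, e.g., Jansen, Roos, Terlaky and Vial [7]). The point $z(u)$ is the *weighted center* with weights $u$.

**Theorem 4.1** *For every linear program with $\mathcal F_0\ne\emptyset$,*

$$\sum_{j=1}^nu_j\frac{\partial^2z(u)}{\partial u_j^2}=0.\tag{15}$$

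*For every $C^2$ function $\Phi$ on $\mathcal F_0$, the trace of $\Phi''$ relative to $g$ equals $\sum_ju_j\,\partial^2\Phi(z(u))/\partial u_j^2$.*

**Proof.** Write $\partial_j$ for $\partial/\partial u_j$ and $e_j$ for the $j$th unit vector. Let $P$ be the orthogonal projection onto the null space of $AD$. Differentiating $Xs=u$ gives $S\,\partial_jx+X\,\partial_js=e_j$ with $\partial_jz\in\mathcal T$. Thus

$$\sqrt{u_j}\,\partial_jx=DPe_j,\qquad\sqrt{u_j}\,\partial_js=D^{-1}(I-P)e_j.\tag{16}$$

Differentiating once more, we have $s_i\,\partial_j^2x_i+x_i\,\partial_j^2s_i=-2\,\partial_jx_i\,\partial_js_i$ for each $i$. By (16),

$$\sum_ju_j\,\partial_jx_i\,\partial_js_i=\sum_jP_{ij}(I-P)_{ij}=\big(P(I-P)\big)_{ii}=0.$$

So the left side of (15) is an element $(dx,ds)$ of $\mathcal T$ with $S\,dx+X\,ds=0$. The orthogonal vectors $D^{-1}dx$ and $D\,ds$ then add up to zero, and so both vanish.

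By (16), the vectors $\sqrt{u_j}\,\partial_jz$ form a $g$-orthonormal basis of $\mathcal T$. The second assertion now follows from the chain rule and (15). □

Taking $\Phi=B=\sum_ju_j\ln u_j$ gives trace $n$. Thus the eigenvalues of the entropy Hessian relative to $g$ have mean exactly one at every strictly feasible pair, however badly centered. Theorem 3.1 says that, in general, no function can also keep these eigenvalues close to each other on wide neighborhoods.

We turn to other cones. Let $F$ be a logarithmically homogeneous self-concordant barrier for a closed, pointed convex cone $\mathcal K$ with nonempty interior. Assume that $F$ has *negative curvature*: the operator $-F'''(w)[h]$ is positive semidefinite for all $w\in\operatorname{int}\mathcal K$ and $h\in\mathcal K$. This holds for self-scaled barriers [11] and for the standard barriers of hyperbolicity cones (Güler [6]). For $x\in\operatorname{int}\mathcal K$ and $s\in\operatorname{int}\mathcal K^*$, define

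$$\Psi(x,s):=-\tfrac12\min_{w\in\operatorname{int}\mathcal K}\big\{\langle s,w\rangle-\langle F'(w),x\rangle\big\}.\tag{17}$$

The minimizer satisfies $F''(w)x=s$. It is the scaling point of Nesterov and Todd [11], who introduced this minimization, and it defines the metric

$$g_z(d):=\langle F''(w)dx,dx\rangle+\langle ds,F''(w)^{-1}ds\rangle.$$

For the orthant we recover (1) and (3).

**Theorem 4.2** *Under these assumptions $\Psi$ is convex and $C^2$. Suppose that $x-\underline v\,w\in\mathcal K$ and $\bar v\,w-x\in\mathcal K$, where $w$ is the scaling point and $\underline v>0$. Then, whenever $\langle ds,dx\rangle=0$,*

$$\frac{g_z(d)}{4\bar v}\le\Psi''(z)[d,d]\le\frac{g_z(d)}{4\underline v}.$$

**Proof.** Both terms of the objective in (17) are positive. The first tends to infinity with $\|w\|$. The second tends to infinity at the boundary, because $-F'(w)\in\mathcal K^*$ and $\|F'(w)\|\to\infty$ there. So the minimum is attained. As a supremum of linear functions, $\Psi$ is convex.

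The Hessian of the objective with respect to $w$ is $Q:=-F'''(w)[x]$. Logarithmic homogeneity gives $-F'''(w)[w]=2F''(w)$, so negative curvature implies

$$2\underline v\,F''(w)\preceq Q\preceq2\bar v\,F''(w).\tag{18}$$

The same argument shows that $Q$ is positive definite at every interior $w$. Hence the minimizer is unique and is a $C^1$ function of $(x,s)$, and $\Psi'=\frac12(F'(w),-w)$ is $C^1$.

Put $r:=F''(w)dx-ds$. Differentiating $F''(w)x=s$ gives $dw=Q^{-1}r$, and therefore $\Psi''(z)[d,d]=\frac12\langle r,Q^{-1}r\rangle$. If $\langle ds,dx\rangle=0$, then $\langle r,F''(w)^{-1}r\rangle=g_z(d)$. The result follows from (18). □

For semidefinite programming, (17) equals $-\operatorname{tr}(X^{1/2}SX^{1/2})^{1/2}$, the negative of the quantum fidelity, whose variational description goes back to Alberti [1]. Here $\underline v^2$ and $\bar v^2$ may be taken to be the extreme eigenvalues of $XS$. If $\mathcal N_E(\beta)$ is defined through the eigenvalues of $XS$, Theorem 4.2 therefore gives distortion at most $\exp(\beta)$ relative to the Nesterov-Todd metric. Writing the linear programs of Section 3 with diagonal matrices, and restricting $\Phi$ to diagonal pairs, shows that Theorem 3.1(b) holds in this setting as well.

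Two questions remain open. On the wide neighborhood of Corollary 3.1(b), we have placed the optimal exponent of $n$ only between $\frac15$ and $\frac12$. On the whole of $\mathcal F_0$, we do not know whether the best distortion is bounded by any function of $n$.
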